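# Necessary and sufficient conditions for Wilks' theorem for the categorical Gini correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The categorical Gini correlation $\rho_g$ measures how strongly a random vector $X$ depends on a class label $Y$. Hewage and Sang stated a Wilks theorem for its jackknife empirical likelihood (JEL), assuming a finite second moment, $\rho_g\neq0$, and a fixed number of classes. We find the sharp form of all three conditions. For a fixed law, the chi-squared limit holds if and only if the influence function is nonzero and $\|X\|$ is in the domain of attraction of the normal law. For a growing number $K$ of classes with arbitrary proportions, we reweight the pseudo-values of small classes and prove a uniform Wilks theorem up to an explicit threshold determined by the tails of $X$. The threshold is $K=o(\sqrt n\log n)$ for bounded data and $K=o(n^{(s-2)/(2s-2)}\log n)$ under $s>2$ moments. Beyond it, no statistic has both the chi-squared limit and the corresponding local power.

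**Keywords:** Categorical Gini correlation; Jackknife empirical likelihood; Wilks' theorem; Heavy tails; Rare classes.

*MSC 2020 subject classification:* 62G15, 62G20, 62H20

## 1 Introduction

Let $X$ be a nonconstant random vector in $\mathbb R^d$ with $E\|X\|<\infty$. Let $Y$ be a label with $P(Y=k)=p_k>0$, $k=1,\dots,K$, where $K\ge2$. Write $F$ for the law of $X$ and $F_k$ for its law given $Y=k$. The Gini mean difference of $F$ is $\Delta=E\|X-X'\|$, with $X'$ an independent copy of $X$, and $\Delta_k$ is that of $F_k$. Dang et al. [2] introduced the categorical Gini correlation
$$\rho_g=1-\frac{\sum_kp_k\Delta_k}{\Delta}.$$
It lies in $[0,1]$ and vanishes exactly when $X$ and $Y$ are independent.

The JEL of Jing, Yuan and Zhou [8] applies Owen's empirical likelihood [11] to jackknife pseudo-values. Hewage and Sang [6] used it to build confidence intervals for $\rho_g$. Their main theorem asserts a $\chi^2_1$ limit under three conditions:

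- **C1.** $E\|X\|^2<\infty$.
- **C2.** $\rho_g\ne0$.
- **C3.** $K$ is fixed and the sample class proportions converge.

Sang and Dang [13] treated diverging dimension, and Jiménez-Gamero and Sillero-Denamiel [9] treated many classes, both in order to test equality of the class distributions. Suresh, Kattumannil and Ghosh [16] recently proposed a JEL for a related measure with a fixed number of classes. Matsushita and Otsu [10] showed in other models that JEL loses its chi-squared limit when a quadratic term is not negligible. To our knowledge, no earlier result gives necessary and sufficient conditions for the Wilks theorem for $\rho_g$, or covers samples in which many classes are seen once or not at all.

Theorem 2.1 below replaces C1 and C2 by a necessary and sufficient condition, which allows infinite variance. It parallels the theorem of Giné, Götze and Mason [5] for Student's statistic; see Peng [12] for empirical likelihood with heavy tails. Theorem 2.2 removes C3 and finds the largest number of classes for which any statistic can obey a uniform Wilks theorem. The statement in [6] also needs two corrections: class proportions must be recomputed in the jackknife, and C2 does not exclude degeneracy.

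Two tools come from large-alphabet estimation: bias reduction by polynomial approximation, and lower bounds by moment matching. We take them from Jiao et al. [7] and Wu and Yang [17, 18]. Zeng et al. [19] used moment matching to prove a lower bound of order $K/(n\log n)$ for estimating a treatment effect with a discrete covariate, and our least favourable family resembles theirs.

Section 2 presents the method and the theorems, and Section 3 gives examples. Section 4 concludes. The proofs are in the Appendix.

## 2 JEL for the categorical Gini correlation

### 2.1 The influence function

Define
$$A(x)=2E\|x-X\|-\Delta,\qquad B(x,k)=2E(\|x-X\|\mid Y=k)-\Delta_k.$$
Both are nonnegative by the triangle inequality. Also $EA=\Delta$ and $E(B\mid Y=k)=\Delta_k$. Put
$$\psi(x,k)=(1-\rho_g)A(x)-B(x,k),\qquad \sigma^2=E\psi^2\in[0,\infty],\qquad \sigma_g=\sigma/\Delta.$$
Then $E\psi=0$, and $\psi/\Delta$ is the influence function of $\rho_g$. If $\rho_g=0$, then $A=B$ and $\sigma=0$. For finite $K$, the triangle inequality shows that
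$$\psi(x,k)+2\rho_g\|x\|\quad\text{is bounded.}\tag{1}$$
In particular, C2 implies $\sigma>0$ whenever $X$ is unbounded.

### 2.2 JEL under a fixed law

Let $(X_i,Y_i)$, $i\le n$, be i.i.d., with class sizes $n_k$. Let $U_n$ and $U_{n_k}$ be the average pairwise distances in the whole sample and in class $k$. The estimating function of [6] is
$$W_n(r)=(1-r)U_n-\sum_k(n_k/n)U_{n_k}.$$
With a superscript $(-i)$ denoting deletion of observation $i$, set
$$\hat A_i=nU_n-(n-1)U_{n-1}^{(-i)},\qquad \hat B_i=n_kU_{n_k}-(n_k-1)U^{(-i)}_{n_k-1}\quad(Y_i=k,\ n_k\ge3).$$
Put $\hat B_i=U_{n_k}$ if $n_k=2$, and $\hat B_i=0$ if $n_k=1$. Define
$$\hat V_i(r)=(1-r)\hat A_i-\hat B_i.\tag{2}$$
When every $n_k\ge3$, these are the ordinary jackknife pseudo-values of $W_n(r)$, with the class proportions recomputed after each deletion. The JEL ratio is
$$R(r)=\max\Big\{\prod_in\pi_i:\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_i\hat V_i(r)=0\Big\},$$
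with $R(r)=0$ if the constraints are infeasible. Write $\ell_n(r)=-2\log R(r)$ and $I_\alpha=\{r:\ell_n(r)\le\chi^2_{1,1-\alpha}\}$.

**Theorem 2.1.** *Fix a law with finitely many classes and $E\|X\|<\infty$. Then $\ell_n(\rho_g)\xrightarrow{d}\chi^2_1$ if and only if*
$$\sigma>0\quad\text{and}\quad x\mapsto E\big[\|X\|^2\,1\{\|X\|\le x\}\big]\text{ is slowly varying at infinity.}\tag{3}$$
*If $\rho_g<1$ and (3) fails, then $\liminf_nP(\rho_g\in I_\alpha)<1-\alpha$ for some $\alpha\in(0,1)$.*

### 2.3 JEL with many classes

A class observed once supplies no within-class distance, so rare classes bias (2). We offset this bias with weights that depend only on class sizes. For an integer $L\ge1$ with $4L^2\le n$, set $a_j=0$ for $j\ge L$ and
$$a_j=\Big(-\frac nL\Big)^j\binom{n-1}{j}^{-1}\frac{2\prod_{i=1}^j(L^2-i^2)}{(2j+2)!},\qquad0\le j<L.$$
Define $R$, $\ell_n$ and $I_\alpha$ from the pseudo-values
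$$\hat V_i(r)=(1-r)\hat A_i-(1-a_{n_{Y_i}-1})\hat B_i.\tag{4}$$
These reduce to (2) if $L=1$, or if every observed class has more than $L$ members.

To describe the tails, fix $M\ge5$ and a convex, left-continuous function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$, $\varphi(1)\le1$ and $\varphi(x)/x\to\infty$ as $x\to\infty$. Let $\mathcal P(K)$ be the set of laws, in any dimension and with at most $K$ classes, such that
$$E\varphi\Big(\frac{\|X-EX\|^2}{M^2\Delta^2}\Big)\le1,\qquad\sigma_g\ge\frac1M.$$
Nothing is assumed about the $p_k$. By de la Vallée Poussin's criterion, every law with finite $K$, C1 and $\sigma>0$ belongs to such a set. Put
$$H(\tau)=\sup\{x\ge0:\varphi(x^2)\le1/\tau\},\qquad\tau>0.$$
This function is nonincreasing and satisfies $H(\tau)\ge\min(1,\tau^{-1/2})$. Moreover, $\tau H(\tau)^2\to0$ as $\tau\to0$.

**Definition 2.1.** Statistics $\ell_n(\cdot)$ have the *Wilks property* on $\mathcal P(K_n)$ if, for all $P_n\in\mathcal P(K_n)$ and all $t_n\to t\in\mathbb R$,
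$$\ell_n(\rho_g+t_n\sigma_g/\sqrt n)\xrightarrow{d}\chi^2_1(t^2)\quad\text{under }P_n.$$
Here $\rho_g$ and $\sigma_g$ are those of $P_n$, and $t^2$ is the noncentrality parameter.

The case $t=0$ gives uniform coverage. The case $t\ne0$ excludes statistics that ignore the data.

**Theorem 2.2.** *Let $K_n\ge2$ and $\tau_n=K_n/(n\log K_n)$. Consider the condition*
$$\sqrt n\,\tau_nH(\tau_n)\to0.\tag{5}$$

*(i) Under (5), the JEL (4) with $L=\lceil\log K_n\rceil$ has the Wilks property on $\mathcal P(K_n)$. Uniformly over this set, $P(\rho_g\in I_\alpha)\to1-\alpha$, and $I_\alpha$ is, with probability tending to one, an interval of length $(2z_{1-\alpha/2}+o_p(1))\sigma_g/\sqrt n$.*

*(ii) If (5) fails, no statistics have the Wilks property on $\mathcal P(K_n)$. In fact, let $C_n$ be any confidence sets with uniform asymptotic coverage at least $1-\alpha$. Along a subsequence, there are $P_n\in\mathcal P(K_n)$ and $t_n\to t\ne0$ with*
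$$\liminf P_n(\rho_g+t_n\sigma_g/\sqrt n\in C_n)\ge1-\alpha.$$

*(iii) The unweighted JEL (2) has the Wilks property if and only if (5) holds with $K_n/n$ in place of $\tau_n$.*

Condition (5) is automatic for fixed $K$. The choice of $L$ does not use $\varphi$ or $M$, so one statistic attains the threshold for every tail class.

The positive results follow from an expansion that also allows $K=\infty$ and $\sigma_g\to0$. For $N\sim\mathrm{Bin}(n-1,p)$, let $b(p)=pEa_N$ and $q(p)=P(N\le L)$. With $v_k=E(B^2\mid Y=k)$, put
$$b_n=\sum_k\Delta_kb(p_k),$$
$$\eta_n=\frac{\Delta^2}n+\sum_k\Delta_k^2\min\Big(p_k,\frac1n\Big)+L^2e^{L/2}\sum_kp_kq(p_k)v_k.$$

**Theorem 2.3.** *Let the law and $L$ depend on $n$, with $4L^2\le n$ and $0<\sigma<\infty$. Suppose that $A/\Delta$ and $\psi^2/\sigma^2$ are uniformly integrable, that $\eta_n=o(\sigma^2)$, and that $\beta_n=\sqrt n\,b_n/\sigma$ is bounded. Then $\zeta_n=\sum_i\psi(X_i,Y_i)/(\sqrt n\sigma)\xrightarrow{d}N(0,1)$ and, for every $T$,*
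$$\sup_{|t|\le T}\big|\ell_n(\rho_g+t\sigma_g/\sqrt n)-(\zeta_n+\beta_n-t)^2\big|\xrightarrow{p}0.$$

## 3 Examples

**Example 3.1 (class proportions must be recomputed).** Let $P_*$ give masses $1/2,1/4,1/4$ to $(x,k)=(0,1),(0,2),(1,2)$. Then $\Delta=3/8$ and $\rho_g=1/3$. The values of $\psi$ are $1/12,-5/12,1/4$, so $\sigma^2=1/16$.

The appendix of [6] keeps $n_k/n$ fixed during deletion. For $Y_i=k$, this gives the pseudo-value
$$(1-\rho_g)\hat A_i-\sum_l\frac{n_l}nU_{n_l}-\frac{n_k(n-1)}{n(n_k-1)}(\hat B_i-U_{n_k}).$$
These values have the same sum as (2). By Lemma 5.2, their mean square tends to $E\{\psi+\Delta_Y-(1-\rho_g)\Delta\}^2=1/12$. Lemma 5.1 then gives the limit $\frac34\chi^2_1$, although C1–C3 hold.

**Example 3.2 (C2 is not sufficient).** Let $X$ be uniform on the four corners of a square, and let $Y$ indicate the left or right side. Then $\rho_g=\sqrt2-1$. By symmetry $\psi$ is constant, so $\sigma=0$ and the Wilks limit fails.

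**Example 3.3 (C1 is not necessary).** Let the $F_k$ be distinct translates of Student's $t_\nu$ law, with $\nu>1$. The Wilks limit holds exactly when $\nu\ge2$.

**Example 3.4 (thresholds).** Theorem 2.2 gives the following sharp conditions on $K_n$.

| Tails | $\varphi(x)$ | Unweighted JEL (2) | JEL (4), optimal among all statistics |
|---|---|---|---|
| Bounded | $0$ if $x\le1$, else $\infty$ | $o(\sqrt n)$ | $o(\sqrt n\log n)$ |
| Sub-Gaussian | $2^x-1$ | $o(\sqrt{n/\log n})$ | $o(\sqrt{n\log n})$ |
| Sub-exponential | $\cosh\sqrt x-1$ | $o(\sqrt n/\log n)$ | $o(\sqrt n)$ |
| $s>2$ moments | $x^{s/2}$ | $o(n^{\frac{s-2}{2s-2}})$ | $o(n^{\frac{s-2}{2s-2}}\log n)$ |

**Example 3.5 (infinitely many classes).** Fix a law with $X$ bounded, $\sigma>0$ and $p_k\asymp k^{-2}$. Then $\sum_k\min(p_k,x)=O(\sqrt x)$. For $L=\lceil\frac12\log n\rceil$, Lemma 5.3 gives $\sqrt n\,b_n=O(L^{-1/2})$ and $\eta_n=O(L^{5/2}n^{-1/4})$, so the Wilks limit holds. For $L=1$ we have $b(p)=p(1-p)^{n-1}$. If $\inf_k\Delta_k>0$, then $\sqrt n\,b_n\asymp1$, and the unweighted JEL fails.

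## 4 Conclusions and future work

Under a fixed law with finitely many classes, condition (3) determines exactly when JEL for $\rho_g$ is chi-squared. With a growing number of classes, the reweighted JEL reaches the threshold (5), which no method can pass.

These results are asymptotic, and we have not studied the weights numerically. The best choice of $L$ in moderate samples is open. We have also not constructed a modified statistic for the degenerate case $\sigma=0$.

## 5 Appendix

Write $\rho=\rho_g$, $Z_i=(X_i,Y_i)$, $\psi_i=\psi(Z_i)$ and $e_i=\hat V_i(\rho)-\psi_i$. Constants $C$ depend at most on $\varphi$ and $M$.

### Two basic lemmas

**Lemma 5.1.** *Let $\ell$ be $-2$ times the log empirical likelihood ratio for mean zero, formed from real numbers $y_1,\dots,y_n$.*

*(a) If all $1+\lambda y_i>0$, then $\ell\ge2\sum\log(1+\lambda y_i)$.*

*(b) If $\sum y_i$ is bounded, $\sum y_i^2$ is bounded away from $0$ and $\infty$, and $\max|y_i|\to0$, then $\ell=(\sum y_i)^2/\sum y_i^2+o(1)$.*

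*Proof.* For feasible $\pi$, the arithmetic–geometric mean inequality gives $\prod n\pi_i(1+\lambda y_i)\le1$. This proves (a).

In (b), the concave function $\sum\log(1+\lambda y_i)$ equals $\lambda\sum y_i-\frac12\lambda^2\sum y_i^2+o(1)$, uniformly for bounded $\lambda$. It therefore has a stationary point within $o(1)$ of $\sum y_i/\sum y_i^2$. At that point $\pi_i=1/\{n(1+\lambda y_i)\}$ is feasible and gives equality in (a). ∎

Part (b) is deterministic, so it also applies in probability, and uniformly over families that satisfy its hypotheses uniformly.

By Schoenberg's theorem [14], $\|x-x'\|=\frac12|\phi(x)-\phi(x')|^2$ for a continuous map $\phi$ into a separable Hilbert space. Centre it so that $E\phi(X)=0$. Then $A=|\phi|^2$ and
$$\|x-x'\|=\tfrac12A(x)+\tfrac12A(x')+h(x,x'),\qquad h(x,x')=-\langle\phi(x),\phi(x')\rangle.$$
Thus $Eh(x,X)=0$ and $Eh(X,X')^2\le\Delta^2$, a bound that also appears in [3]. Let $h_k$ be the corresponding kernel for $F_k$.

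**Lemma 5.2.** *For a sample of size $m\ge3$ from $F$, we have $0\le\hat A_i=A(X_i)+R_i$, where*
$$ER_i=0,\qquad ER_i^2\le9\Delta^2/m,\qquad E\Big(\sum_iR_i\Big)^2\le3\Delta^2.$$

*Proof.* The pseudo-value $\hat A_i$ is the average of
$$\|X_i-X_j\|+\|X_i-X_l\|-\|X_j-X_l\|\ge0$$
over pairs $j<l$ different from $i$. Hence, with $h_{jl}=h(X_j,X_l)$,
$$R_i=\frac2{m-2}\sum_{j\ne i}h_{ij}-\frac{2\sum_{j<l}h_{jl}}{(m-1)(m-2)},\qquad\sum_iR_i=\frac2{m-1}\sum_{j<l}h_{jl}.\tag{6}$$
Distinct pairs give orthogonal terms. So the two second moments equal $Eh^2$ times $\frac4{m-1}+\frac2{(m-1)(m-2)}$ and $\frac{2m}{m-1}$, respectively. ∎

Given the labels, the lemma also applies within each class with $n_k\ge3$. We write $\hat B_i=B(Z_i)+R_i'$.

### Proof of Theorem 2.1

With probability tending to one, all $n_k\ge3$ and $e_i=(1-\rho)R_i-R_i'$. Hence
$$\sum e_i=O_p(1),\qquad\sum e_i^2=O_p(1).\tag{7}$$

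We use the following classical facts [4, 5]. A nondegenerate integrable variable $\xi$ has a slowly varying truncated second moment if and only if $\sum(\xi_i-E\xi)/s_n\xrightarrow{d}N(0,1)$ for some constants $s_n\to\infty$. We then write $\xi\in\mathrm{DAN}$. In that case
$$\sum(\xi_i-E\xi)^2/s_n^2\xrightarrow{p}1,\qquad\max_i|\xi_i|/s_n\xrightarrow{p}0,$$
and $s_n/\sqrt n\to\infty$ if the variance is infinite.

Suppose $\sigma>0$, so that $\rho>0$. If $E\|X\|^2<\infty$, then $\psi\in\mathrm{DAN}$ and (3) holds. If $E\|X\|^2=\infty$, then (1) shows that $\psi\in\mathrm{DAN}$ if and only if $\|X\|\in\mathrm{DAN}$, because a centred sum of bounded terms is $O_p(\sqrt n)$.

**Sufficiency.** Under (3), $\psi\in\mathrm{DAN}$. Apply Lemma 5.1(b) to $y_i=(\psi_i+e_i)/s_n$ and use (7).

**Necessity.** If $\rho=1$, every $\hat V_i(1)$ is zero and $\ell_n(\rho)=0$. Let $\rho<1$. Since $P(\chi^2_1>x)\le e^{-x/2}$, both remaining assertions follow if the failure of (3) contradicts
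$$\limsup_nP\{\ell_n(\rho)>x\}\le e^{-x/2}\quad\text{for all }x>0.\tag{8}$$

*Case 1: $\sigma>0$ and $\psi\notin\mathrm{DAN}$.* By (1), $\xi=-\psi$ is bounded below. It has mean zero and infinite variance. Define $s_n$ by
$$nE\min(\xi^2/s_n^2,\ |\xi|/s_n)=1.$$
Then $s_n\to\infty$ and $s_n^2/n=E\min(\xi^2,s_n|\xi|)\to\infty$.

Suppose that $nE(\xi/s_n-\delta)_+\to0$ for every $\delta>0$. Then $nE[|\xi|/s_n;\,|\xi|>\delta s_n]\to0$ for every $\delta>0$. Consequently,
$$nP(|\xi|>\delta s_n)\to0,\qquad nE[\xi/s_n;\,|\xi|\le s_n]\to0,\qquad nE[\xi^2/s_n^2;\,|\xi|\le s_n]\to1.$$
The normal convergence criterion would give $\xi\in\mathrm{DAN}$. Hence there are $c,\delta>0$ such that $nE(\xi/s_n-\delta)_+\ge c$ along a subsequence, to which we now restrict.

Fix $u\ge\max(1,1/\delta)$ and put $\Pi_n=\prod_i(1-u\xi_i/s_n)_+$. Each factor has mean
$$1+E(u\xi/s_n-1)_+\ge1+cu/n.$$
Also, $(1-y)_+^2\le1-2y+2\min(y^2,|y|)$ for $y\ge-1$, and $u\xi/s_n\ge-1$ for large $n$. Therefore
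$$\liminf E\Pi_n\ge e^{cu},\qquad E\Pi_n^2\le e^{2u^2}\ \text{ for large }n.\tag{9}$$

Fix $x>1$ and $\theta\in(0,1)$. On $\{\Pi_n>x\}$, every $1-\theta u\xi_i/s_n$ is at least $1-\theta$. By concavity, their logarithms sum to at least $\theta\log x$. By (7), $\sum|e_i|/s_n=O_p(\sqrt n/s_n)=o_p(1)$. Lemma 5.1(a), with $\lambda=\theta u/s_n$, now gives
$$\ell_n(\rho)\ge2\theta\log x-o_p(1)\quad\text{on }\{\Pi_n>x\}.$$
Letting $\theta\uparrow1$, we see that (8) implies $\limsup P(\Pi_n>x)\le1/x$. With $T=e^{2u^2}$, the reverse Fatou lemma yields
$$\limsup E\Pi_n\le\limsup\Big\{\int_0^TP(\Pi_n>x)\,dx+\frac{E\Pi_n^2}T\Big\}\le2+2u^2.$$
This contradicts (9) when $u$ is large.

*Case 2: $\sigma=0$.* Now $\hat V_i(\rho)=e_i$. Consider the square-integrable degenerate kernel
$$G\big((x,k),(x',k')\big)=(1-\rho)h(x,x')-1\{k=k'\}h_k(x,x')/p_k.$$
By (6) and $n_k/n\to p_k$, the vector $(e_i)$ is within $o_p(1)$, in Euclidean norm, of the vector $\big(\frac2n\sum_{j\ne i}G(Z_i,Z_j)\big)$. Likewise, $\sum e_i=\frac1n\sum_{i\ne j}G(Z_i,Z_j)+o_p(1)$.

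Write $G=\sum_l\lambda_lf_l\otimes f_l$, with $f_l$ orthonormal and centred. The Hilbert space representation shows that $-h$ defines a positive operator of trace $\Delta$. Similarly, $-1\{k=k'=l\}h_l/p_l$ defines one of trace $\Delta_l$. Hence $\sum|\lambda_l|<\infty$ and
$$\kappa:=\sum_l\lambda_l=\sum_k(1-p_k)\Delta_k>0.$$

We follow the usual truncation argument for degenerate $U$-statistics [15]. Put $g_{nl}=n^{-1/2}\sum_jf_l(Z_j)$. If $G$ is truncated to $m$ terms, the vector above becomes
$$\Big(2n^{-1/2}\sum_{l\le m}\lambda_lg_{nl}f_l(Z_i)\Big)_{i\le n},$$
up to $o_p(1)$ in norm, because $\max_if_l(Z_i)^2=o_p(n)$. The omitted terms change the vector and the double sum by at most $4\sum_{l>m}\lambda_l^2$ in mean square. The central limit theorem and the law of large numbers therefore give
$$\Big(\sum e_i,\ \sum e_i^2,\ \max|e_i|\Big)\xrightarrow{d}(\Gamma,4S,0),\qquad\Gamma=\sum_l\lambda_lg_l^2-\kappa,\quad S=\sum_l\lambda_l^2g_l^2,$$
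where the $g_l$ are independent standard normals. By Lemma 5.1(b), $\ell_n(\rho)\xrightarrow{d}\Gamma^2/(4S)$.

It remains to bound the tail of this limit from below. Let $\theta\to\infty$, and change measure with density $e^{-\theta^2S/2}/c_\theta$. Here
$$c_\theta=\prod_l(1+\theta^2\lambda_l^2)^{-1/2}=e^{-o(\theta)},$$
by dominated convergence and $\log(1+x^2)\le2|x|$. Under the new measure, $g_l$ has variance $(1+\theta^2\lambda_l^2)^{-1}$. Dominated convergence shows that the means of $\sum|\lambda_l|g_l^2$ and of $\theta S$ both tend to zero.

So the event $\{|\Gamma|\ge\kappa/2,\ S\le1/\theta\}$ has new probability tending to one. Its original probability is at least $c_\theta(1-o(1))$. Thus
$$P\{\Gamma^2/(4S)\ge\kappa^2\theta/16\}\ge e^{-o(\theta)},$$
which contradicts (8). ∎

### Proof of Theorem 2.3

**Lemma 5.3.** *We have $|a_j|\le e^{L/4}$, $\ |b(p)|\le\min\{p,4/(nL)\}e^{-np/2}$, and $pq(p)\le(L+1)/n$.*

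*Proof.* Since $L^2\le n$, we have $1-i^2/L^2\le1-i/n$. Also $2\cdot4^j(j!)^2\le(2j+2)!$. Hence
$$|a_j|\le\frac{2L^jj!}{(2j+2)!}\le\frac{(L/4)^j}{j!}\le e^{L/4}.$$

The Chebyshev polynomial of degree $L$ satisfies
$$T_L(1-2x)=\sum_{m=0}^L\frac{(-4x)^m}{(2m)!}\prod_{i=0}^{m-1}(L^2-i^2).$$
We have $b(1)=0$. For $p<1$ and $x=np/\{4L(1-p)\}$, substituting the $a_j$ gives
$$b(p)=\frac4{nL}(1-p)^n\,\frac{1-T_L(1-2x)}2.$$

If $x=\sin^2\theta\le1$, the last factor is $\sin^2L\theta\le\min(1,L^2x)$, and the bound on $b$ follows.

If $x>1$, that factor has modulus at most $|T_L(1-2x)|\le(4x)^L/2$. Since $n\ge4L$,
$$(1-p)^{-n/2}=(1+4Lx/n)^{n/2}\ge(1+x)^{2L}\ge(4x)^L.$$
So $|b(p)|\le2(1-p)^{n/2}/(nL)$. In this case $p\ge2L/n$, and the bound follows again.

Finally, $npq(p)=E[N1\{N\le L+1\}]\le L+1$ for $N\sim\mathrm{Bin}(n,p)$. ∎

**Lemma 5.4.** $E\sum e_i^2+E(\sum e_i-nb_n)^2\le Cn\eta_n$.

*Proof.* Write $e_i=(1-\rho)R_i-f_i$, where $f_i=(1-a_{n_{Y_i}-1})\hat B_i-B(Z_i)$. Lemma 5.2 bounds the contribution of the $R_i$ by $C\Delta^2$. Given the labels, the $f_i$ from different classes are independent. Call class $k$ *small* if $n_k\le L+1$, and *large* otherwise.

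In a large class, $f_i=R_i'$ is conditionally centred. The class contributes at most $C\Delta_k^2$ to the conditional mean of $\sum f_i^2$ and to the conditional variance of $\sum f_i$. The class is nonempty with probability at most $\min(np_k,1)$. This gives the second term of $\eta_n$.

In a small class, the conditional second moment of $\hat B_i$ is at most $v_k+3\Delta_k^2\le4v_k$. This follows from Lemma 5.2 if $n_k\ge3$, from the decomposition of the distance if $n_k=2$, and trivially if $n_k=1$. So the conditional second moment of $f_i$ is at most $Ce^{L/2}v_k$. By Cauchy–Schwarz, the class contributes at most $CLe^{L/2}n_kv_k$ to both quantities. Since $E[n_k1\{n_k\le L+1\}]=np_kq(p_k)$, the third term of $\eta_n$ covers this.

The conditional mean of $-\sum f_i$ is $\Theta=\sum_k\gamma(n_k)\Delta_k$, where $\gamma(m)=ma_{m-1}$ and $\gamma(0)=0$. Its expectation is $nb_n$. Deleting the label $Y_i$ changes $\Theta$ by at most $2Le^{L/4}\Delta_{Y_i}1\{n_{Y_i}\le L+1\}$. The Efron–Stein inequality [1] gives
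$$\operatorname{Var}\Theta\le4nL^2e^{L/2}\sum_kp_kq(p_k)\Delta_k^2\le4n\eta_n.\qquad∎$$

To prove the theorem, apply Lemma 5.1(b) to
$$y_i(t)=\frac{\hat V_i(\rho+t\sigma_g/\sqrt n)}{\sqrt n\sigma}=\frac{\psi_i+e_i}{\sqrt n\sigma}-\frac{t\hat A_i}{n\Delta}.$$
Uniform integrability of $\psi^2/\sigma^2$ gives $\zeta_n\xrightarrow{d}N(0,1)$, $\sum\psi_i^2/(n\sigma^2)\xrightarrow{p}1$ and $\max|\psi_i|=o_p(\sqrt n\sigma)$.

Uniform integrability of $A/\Delta$ gives $\sum A(X_i)/(n\Delta)\xrightarrow{p}1$ and $\max A(X_i)=o_p(n\Delta)$. With Lemma 5.2, this yields $\sum\hat A_i/(n\Delta)\xrightarrow{p}1$ and $\sum\hat A_i^2=o_p(n^2\Delta^2)$.

Lemma 5.4 now shows that, uniformly in $|t|\le T$,
$$\sum y_i(t)=\zeta_n+\beta_n-t+o_p(1),\qquad\sum y_i(t)^2\xrightarrow{p}1,\qquad\max|y_i(t)|\xrightarrow{p}0.\qquad∎$$

### Proof of Theorem 2.2(i)

Rescale so that $\Delta=1$, and put $\xi=\|X-EX\|$. Then $A\le2\xi+2E\xi$ and $B\le2\xi+2E(\xi\mid Y)$. By convexity, $E\varphi(A^2/(4M)^2)\le1$ and $E\varphi(B^2/(4M)^2)\le1$. Since $\sigma\ge1/M$, the uniform integrability conditions of Theorem 2.3 hold, and $\sigma\le C$.

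Let $u=u(Y)\in[0,1]$ satisfy $Eu\le\tau$. Jensen's inequality for the subprobability measure $u\,dP/\tau$ gives $\varphi\big(E[B^2u]/\{(4M)^2\tau\}\big)\le1/\tau$. With Cauchy–Schwarz, we obtain
$$E[B^2u]\le C\tau H(\tau)^2,\qquad E[Bu]\le C\tau H(\tau).\tag{10}$$

Under (5), $\tau_n\to0$, so $L=O(\log n)$ and $4L^2\le n$ eventually. Apply (10) with $u(k)$ equal to
$$\min\{1,4/(nLp_k)\},\qquad\min\{1,1/(np_k)\},\qquad q(p_k).$$
Their means are at most $4\tau_n$, $L\tau_n$ and $2L^2\tau_n$, respectively. Using Lemma 5.3, the monotonicity of $H$, and $e^{L/2}\le\sqrt{eK_n}$, we get $|b_n|\le C\tau_nH(\tau_n)$ and
$$\eta_n\le CL^4\sqrt{K_n}\,\tau_nH(\tau_n)^2=C\,\frac{L^4\log K_n}{\sqrt{K_n}}\;n\tau_n^2H(\tau_n)^2.$$
The fraction is bounded over all $K_n\ge2$. Hence $\eta_n\to0$ and $\beta_n\to0$, and Theorem 2.3 gives the Wilks property. The sequence $P_n$ was arbitrary, so the convergence is uniform.

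With probability tending to one, $U_n>0$. Since $\hat A_i\ge0$, the set $I_\alpha$ is then the image of the convex set $\{\pi:-2\sum\log(n\pi_i)\le\chi^2_{1,1-\alpha}\}$ under the continuous map
$$\pi\mapsto1-\frac{\sum_i\pi_i(1-a_{n_{Y_i}-1})\hat B_i}{\sum_i\pi_i\hat A_i}.$$
It is therefore an interval. By Theorem 2.3, its endpoints are $\rho+(\zeta_n\pm z_{1-\alpha/2}+o_p(1))\sigma_g/\sqrt n$. ∎

### Proof of Theorem 2.2(ii) and (iii)

**Lemma 5.5.** *There is an absolute constant $C_0$ with the following property. For each integer $D\ge3$, there are probability measures $\mu_0,\mu_1$ on $[1,D^2]$ whose moments agree up to order $D$, whose common mean $\bar y$ is at most $C_0$, and for which $m_j=\int y^{-1}d\mu_j$ satisfy $1/C_0\le m_0-m_1\le1$.*

*Proof.* Take the nodes $\{1,4,\dots,D^2\}\cup\{2,3,5\}$, and let $w_y=\prod_{z\ne y}z/(z-y)$, the product being over the other nodes. Lagrange interpolation at zero gives $\sum_yw_yy^m=1\{m=0\}$ for $0\le m\le D+2$.

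For $y=j^2$, the other square nodes contribute to $|w_y|$ the factor
$$\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le2,$$
and the three remaining nodes contribute $O(j^{-6})$. For $y\in\{2,3,5\}$, $w_y$ is bounded in $D$, because $\prod_{j\ge1}(1-y/j^2)$ converges to a nonzero limit. Hence $\sum_yy^2|w_y|\le C_0$.

The signed measure $\nu=\sum_yyw_y\delta_y$ annihilates $1,y,\dots,y^D$, and $\int y^{-1}d\nu=1$. Its positive and negative parts therefore have equal mass, which lies in $[1,C_0]$. Normalize them to obtain $\mu_0$ and $\mu_1$. ∎

**Lemma 5.6.** *Let $\tau\to0$ and $H=H(\tau)$. Consider laws that converge in total variation to $P_*$ of Example 3.1, and whose classes 1 and 2 charge only the atoms of $P_*$. Suppose that $X\in\{0,H\}$ in classes $3,\dots,K$, and that $P(X=H,\,Y\ge3)\le2\tau$. Then these laws eventually belong to $\mathcal P(K)$.*

*Proof.* Since $\tau H\to0$, the quantities $EX$, $\Delta$ and $\rho$ converge to those of $P_*$, as do the values of $\psi$ at the three atoms. Thus $\liminf\sigma_g\ge2/3$, and $M^2\Delta^2\ge3$ eventually. By convexity and left-continuity,
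$$E\varphi\Big(\frac{|X-EX|^2}{M^2\Delta^2}\Big)\le\frac{\varphi(1)+2\tau\varphi(H^2)}3\le1.\qquad∎$$

**Proof of (ii).** Work along a subsequence on which $\sqrt n\,\tau_nH(\tau_n)\ge c>0$. The sets $\mathcal P(K)$ are nested, so we may replace $K_n$ by the smallest $K\ge2$ satisfying this inequality. Then $K\to\infty$, because (5) holds for each fixed $K$. Passing from $K-1$ to $K$ increases $\tau_n$ by a factor between 1 and 2. Minimality therefore gives $\tau_nH(\tau_n)\asymp n^{-1/2}$.

*Step 1: two families of laws.* Set
$$H=H(\tau_n),\quad D=\lceil2\log K\rceil,\quad\epsilon=\frac1{32nD},\quad J=K-2,\quad\theta=J\epsilon.$$
Then $\theta\le\tau_n$ and $\theta H\asymp n^{-1/2}$. For $y=(y_3,\dots,y_K)\in[1,D^2]^J$, define
$$Q_y=(1-\theta\bar y)P_*+\epsilon\sum_{k=3}^K\{\delta_{(H,k)}+(y_k-1)\delta_{(0,k)}\},\qquad P_y=Q_y/|Q_y|,$$
where $|Q_y|$ is the total mass.

Under prior $j\in\{0,1\}$, the $y_k$ are i.i.d. from $\mu_j$. Let $\mathcal G_j$ be the event that the averages of $y_k$ and of $1/y_k$ are within $J^{-1/4}$ of $\bar y$ and $m_j$, respectively. Since $\operatorname{Var}y_k\le C_0D^2$, this event has prior probability $1-o(1)$. The estimates below are uniform on $\mathcal G_j$.

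We have $|Q_y|=1+o(\theta)$, and Lemma 5.6 gives $P_y\in\mathcal P(K)$. The $X$-marginal of $Q_y$ depends on $y$ only through its mass at zero. So $\Delta=\Delta_0+o(\theta)$, where $\Delta_0\to3/8$ is the value at $y=(\bar y,\dots,\bar y)$. Moreover,
$$\sum_kp_k\Delta_k=\frac1{|Q_y|}\Big\{\frac{1-\theta\bar y}4+2H\epsilon\sum_{k\ge3}\Big(1-\frac1{y_k}\Big)\Big\}.$$
It follows that $\rho(P_y)=r_j+o(n^{-1/2})$, where
$$r_j=1-\frac{(1-\theta\bar y)/4+2\theta H(1-m_j)}{\Delta_0},\qquad r_0-r_1\asymp n^{-1/2}.\tag{11}$$

*Step 2: the two mixtures are indistinguishable.* First observe a Poisson process with intensity $2nQ_y$. Only the counts at $(0,k)$, $k\ge3$, depend on $y$. Under either prior, they are independent mixed Poisson variables. Their random means lie in $[0,\Lambda]$, with $\Lambda=D/16$, and have the same first $D$ moments under the two priors.

Expanding the Poisson probabilities in powers of the mean bounds the total variation distance for one count by
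$$\sum_{i+l>D}\frac{\Lambda^{i+l}}{i!\,l!}=\sum_{m>D}\frac{(2\Lambda)^m}{m!}\le\sum_{m>D}\Big(\frac e8\Big)^m\le e^{-D}.$$
For the whole process, the distance is at most $Je^{-D}\le1/K$.

On $\mathcal G_j$, the process has at least $n$ points with probability $1-o(1)$. Selecting $n$ of them in random order then gives an i.i.d. sample from $P_y$. Hence the two mixtures of $P_y^{\otimes n}$, with the priors conditioned on $\mathcal G_0$ and $\mathcal G_1$, are at total variation distance $o(1)$.

*Step 3: a false value is covered.* For $y\in\mathcal G_0$, move mass between the atoms $(0,1)$ and $(0,2)$. This leaves $\Delta$ unchanged and keeps $\Delta_1=0$. If $v$ and $w$ are the masses at $(0,2)$ and $(1,2)$, then $p_2\Delta_2=2vw/(v+w)$, whose derivative in $v$ tends to $1/2$.

A move of size $o(n^{-1/2})$ therefore produces a law $P_y'$ with $\rho(P_y')=r_0$ exactly. By Lemma 5.6, $P_y'\in\mathcal P(K)$. Its chi-squared divergence from $P_y$ is $o(1/n)$, so the $n$-fold products are at total variation distance $o(1)$.

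Uniform coverage now gives $P_y^{\otimes n}(r_0\in C_n)\ge1-\alpha-o(1)$ on $\mathcal G_0$. By Step 2, the same bound holds for some $y\in\mathcal G_1$. For that law, (11) shows that $t_n=\sqrt n(r_0-\rho)/\sigma_g$ is bounded away from zero and infinity. Passing to a further subsequence proves the assertion about $C_n$.

If some statistics had the Wilks property, their sets $I_\alpha$ would have uniform asymptotic coverage $1-\alpha$. They would also cover $r_0$ with limiting probability $P\{\chi^2_1(t^2)\le\chi^2_{1,1-\alpha}\}<1-\alpha$, a contradiction.

**Proof of (iii).** Take $L=1$ and $\tau=K_n/n$. For $\tau\le1$, (10) gives
$$|b_n|\le C\tau H(\tau),\qquad\eta_n\le C\tau H(\tau)^2=Cn\tau^2H(\tau)^2/K_n.\tag{12}$$
Sufficiency follows from Theorem 2.3.

For necessity, reduce $K_n$ along a subsequence as before, so that $K\to\infty$ and $\tau H(\tau)\asymp n^{-1/2}$. With $H=H(\tau)$ and $J=K-2$, consider
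$$\Big(1-\frac Jn\Big)P_*+\frac1{2n}\sum_{k=3}^K\{\delta_{(H,k)}+\delta_{(0,k)}\}.$$
This law belongs to $\mathcal P(K)$ by Lemma 5.6, and $\eta_n\to0$ by (12). Since $\Delta_k=H/2$ for $k\ge3$, we have $b_n\sim JH/(2en)\asymp n^{-1/2}$. Along a further subsequence, $\beta_n\to\beta>0$. Theorem 2.3 then gives $\ell_n(\rho)\xrightarrow{d}\chi^2_1(\beta^2)$. ∎

## References

1. Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
2. Dang, X., Nguyen, D., Chen, Y. and Zhang, J. (2021). A new Gini correlation between quantitative and qualitative variables. *Scand. J. Stat.* 48, 1314–1343.
3. Edelmann, D., Richards, D. and Vogel, D. (2020). The distance standard deviation. *Ann. Statist.* 48, 3395–3416.
4. Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
5. Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* 25, 1514–1531.
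6. Hewage, S. and Sang, Y. (2023). Jackknife empirical likelihood confidence intervals for the categorical Gini correlation. arXiv:2310.09646.
7. Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61, 2835–2885.
8. Jing, B.-Y., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. *J. Amer. Statist. Assoc.* 104, 1224–1232.
9. Jiménez-Gamero, M. D. and Sillero-Denamiel, M. R. (2025). The $k$-sample problem using Gini covariance for large $k$. *J. Multivariate Anal.*
10. Matsushita, Y. and Otsu, T. (2021). Jackknife empirical likelihood: small bandwidth, sparse network and high-dimensional asymptotics. *Biometrika* 108, 661–674.
11. Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75, 237–249.
12. Peng, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. *Ann. Statist.* 32, 1192–1214.
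13. Sang, Y. and Dang, X. (2023). Asymptotic normality of Gini correlation in high dimension with applications to the $K$-sample problem. *Electron. J. Stat.* 17, 2539–2574.
14. Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 522–536.
15. Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.
16. Suresh, S., Kattumannil, S. K. and Ghosh, S. (2026). A new categorical correlation measure. arXiv:2610.34932.
17. Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 3702–3720.
18. Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 857–883.
19. Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
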